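# Lossless Conditions for Multi-Agent Systems with Bernoulli Packet Loss and a Nearly Linear-Time Approximation Scheme under Stability Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical linear agents on a connected undirected graph whose links lose packets independently, with one Bernoulli probability per link. Mean-square stability and $H_2$-performance are characterized exactly by one agent-sized linear matrix inequality per link, together with stability of the mean system and a trace bound. Our main result is a randomized algorithm that solves these inequalities, with a performance bound arbitrarily close to the true norm. Its running time is nearly linear in the number of links, provided that the gain and variance margins of the system stay bounded away from zero and its conditioning is polynomial. We also answer a question of Hespe et al.: for non-degenerate loss, their stability test remains sufficient for all agents with mode-dependent Lyapunov matrices if and only if the graph is complete.

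## I. Introduction

A large network of identical linear agents can be analysed cheaply because the eigenvectors of the graph Laplacian split it into small modal subsystems [2]. Packet loss removes this advantage. The Laplacian of the multi-agent system (MAS) then takes exponentially many values, and these have no common eigenbasis.

Hespe, Saadabadi, Datar, Werner and Tang [1] recover a decomposition for Bernoulli loss with uniform probability. Their Theorems 6 and 7 give linear matrix inequalities (LMIs) for mean-square stability (MSS) and $H_2$-performance whose number is linear in the number $N$ of agents. The conditions are only sufficient, since all modes must share one Lyapunov matrix, and the conservatism grows with $N$. The authors ask whether the shared matrix can be dispensed with, and whether this leads to a lossless reduction in complexity. Later work extends the sufficient conditions to synthesis [3] and to uncertain heterogeneous probabilities [4].

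Exact results exist at a higher cost or for special networks. Structured stochastic uncertainty can be analysed through a loop gain operator, see [5] and the references therein. For a MAS, this operator couples every link to every other link. For first-order consensus, exact second-moment analyses are given in [6]–[8], with explicit formulas on Cayley graphs and tori.

A separate line of work uses fast solvers for diagonally dominant equations [10]. Combined with random projections, they approximate all effective resistances [11] and the diagonal of the Laplacian pseudoinverse [12] in nearly linear time. This covers the $H_2$-norm of first-order consensus *without* loss. The same solvers can apply the matrix exponential [13]. We know of no corresponding result for general agents or for packet loss.

### A. Contributions

The main contribution is Theorem 6. Under explicit margin and conditioning assumptions, it certifies MSS and bounds the squared $H_2$-norm within a factor $1+\varepsilon$, up to an inverse-polynomial additive term, in nearly linear time. It needs no symmetry and no eigendecomposition, allows link-dependent probabilities, and depends only polylogarithmically on the spectral gap. By Corollary 8, the assumptions hold whenever the test of [1] certifies a fixed range of eigenvalues with one matrix. In the consensus example of [1], the bound of that paper is too large by a factor of order $\sqrt N$ on cycles.

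The conditions being solved are those of Theorem 3, an adaptation of the loop gain argument [5]. We borrow sketching from [11] and the use of shifted Laplacian solves from [13]. The new step is to interpolate the *entire* impulse response of the network from polylogarithmically many modal subsystems, which allows the loop gain operator to be applied without forming it.

Two further results concern mode-dependent Lyapunov matrices. Theorem 5 shows that, for non-degenerate loss, inserting them into the stability test of [1] is invalid on every connected graph that is not complete. Corollary 4 gives a valid replacement. It is never more conservative than [1], and it is lossless on edge-transitive graphs with identical link statistics.

### B. Outline

Section II states the model and Section III computes the required expectations. Section IV contains the results, Section V applies them to consensus, and Section VI concludes. The longer proofs are in the appendices.

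## II. Problem Statement

### A. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms and $u_i$ for the standard basis vectors. Tuples $X=(X_e)$ of symmetric matrices are compared componentwise in the semidefinite order, and $\mathbf I$ is the tuple of identity matrices. A map is *monotone* if it preserves this order.

The nominal graph is undirected and connected, with $N\ge2$ vertices and a set $\mathcal E$ of $m$ links. For a link $e=\{i,j\}$ with $i<j$, let $b_e:=u_i-u_j$. The nominal Laplacian $L^0:=\sum_e b_eb_e^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$. Finally, $\Pi_\perp:=I-\mathbf 1\mathbf 1^T/N$.

### B. Decomposable Jump Linear Systems

Let $\alpha_{ij}(t)\in\{0,1\}$ indicate whether agent $i$ receives the packet of agent $j$ at time $t$. The random Laplacian is
$$L_\sigma=\sum_{e=\{i,j\}}(\alpha_{ij}u_i-\alpha_{ji}u_j)\,b_e^T .$$

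**Assumption 1.** The pairs $(\alpha_{ij}(t),\alpha_{ji}(t))$ are independent across links and times, and identically distributed over time. On link $e$, both variables have mean $p_e\in(0,1]$, and their correlation coefficient is $\rho_e$.

We set $\rho_e=0$ if $p_e=1$. The model of [1] is the *uniform* case $p_e=p$. Unlike the bounds of [1], the true norm depends on the $\rho_e$, so we treat them as data.

For $\Pi\in\{I,\Pi_\perp\}$, consider
$$G:\quad x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}w(t),\qquad z(t)=C_{\sigma(t)}x(t)+D_{\sigma(t)}w(t),$$
where
$$M_\sigma:=\Pi\otimes M^d+\Pi L_\sigma\otimes M^c,\qquad M\in\{A,B,C,D\}.$$
The choice $\Pi=I$ gives the system of [1]. Since $L_\sigma\Pi_\perp=L_\sigma$, the choice $\Pi=\Pi_\perp$ gives its disagreement dynamics. We let $\mathcal I$ be $\{1,\dots,N\}$ or $\{2,\dots,N\}$, respectively. The largest of the state, input and output dimensions of one agent is denoted by $n$.

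The mean Laplacian $\bar L:=\sum_ep_eb_eb_e^T$ has eigenvalues $0=s_1<s_2\le\dots\le s_N$ and orthonormal eigenvectors $v_i$. With $M(s):=M^d+sM^c$, the mean system matrices are
$$\bar M:=\mathbb E[M_\sigma]=\sum_{i\in\mathcal I}v_iv_i^T\otimes M(s_i).$$

The system is MSS if $\mathbb E\|x(t)\|^2\to0$ for $w=0$ and every initial state. Its squared $H_2$-norm is the expected energy of the impulse responses, summed over all inputs.

**Theorem 1** (Network-Sized LMIs [14], [15]; see [1, Thms. 1, 2]). *$G$ is MSS with $\|G\|_{H_2}<\gamma$ if and only if some $Q\succ0$ satisfies*
$$\mathbb E[A_\sigma^TQA_\sigma+C_\sigma^TC_\sigma]\prec Q,\qquad \operatorname{tr}\mathbb E[B_\sigma^TQB_\sigma+D_\sigma^TD_\sigma]<\gamma^2. \tag{1}$$

Here and below, a test for MSS alone results from setting the $B$, $C$ and $D$ matrices to zero.

In the uniform case, [1] restricts (1) to $Q=I\otimes Q_0$. The stability test becomes $\Phi(\lambda_i,Q_0)\prec Q_0$ for all $i\in\mathcal I$, where
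$$\Phi(\lambda,Q_0):=A(p\lambda)^TQ_0A(p\lambda)+2p(1-p)\lambda A^{cT}Q_0A^c. \tag{2}$$

## III. Weighted Expected Laplacians

We need the expectations in (1) for unstructured $Q$. Define
$$\xi_e:=\Pi\big((\alpha_{ij}-p_e)u_i-(\alpha_{ji}-p_e)u_j\big).$$
Its covariance is $\Sigma_e=g_{e1}g_{e1}^T+g_{e2}g_{e2}^T$ with
$$g_{e1}:=\sqrt{\tfrac12p_e(1-p_e)(1+\rho_e)}\;b_e,\qquad g_{e2}:=\sqrt{\tfrac12p_e(1-p_e)(1-\rho_e)}\;\Pi(u_i+u_j).$$
Let $\tau_e:=\operatorname{tr}\Sigma_e\le2p_e(1-p_e)$ and
$$\mathcal P_e(Q):=\sum_{r=1}^2(g_{er}\otimes I)^TQ\,(g_{er}\otimes I),\qquad \mathcal P:=(\mathcal P_e)_{e\in\mathcal E}.$$
The next lemma extends the calculations in [9] and [1, Lemma 4].

**Lemma 2** (Weighted Expectation). *Under Assumption 1, every symmetric $Q$ satisfies*
$$\mathbb E[M_\sigma^TQM_\sigma]=\bar M^TQ\bar M+\sum_eb_eb_e^T\otimes M^{cT}\mathcal P_e(Q)M^c .$$

*Proof.* We have $M_\sigma-\bar M=\sum_e(\xi_e\otimes I)(b_e^T\otimes M^c)$. The $\xi_e$ are centred and independent, so all cross terms vanish. The remaining terms follow from $\mathbb E[(\xi_e\otimes I)^TQ(\xi_e\otimes I)]=\mathcal P_e(Q)$. ∎

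Introduce the monotone maps
$$\begin{aligned}
\mathcal R(X)&:=\sum_eb_eb_e^T\otimes A^{cT}X_eA^c,\\
\mathcal W(X)&:=\mathcal R(X)+\bar C^T\bar C+\sum_e\tau_eb_eb_e^T\otimes C^{cT}C^c,\\
j(Q,X)&:=\operatorname{tr}(\bar B^TQ\bar B+\bar D^T\bar D)+2\sum_e\operatorname{tr}(B^{cT}X_eB^c+\tau_eD^{cT}D^c).
\end{aligned}$$
By Lemma 2, condition (1) reads
$$\bar A^TQ\bar A+\mathcal W(\mathcal P(Q))\prec Q,\qquad j(Q,\mathcal P(Q))<\gamma^2. \tag{3}$$

## IV. Lossless and Scalable Analysis

### A. Lossless Analysis LMIs

If $\bar A$ is Schur, define the monotone maps
$$\mathcal S(W):=\sum_{t\ge0}(\bar A^t)^TW\bar A^t,\qquad F(X):=\mathcal P\mathcal S\mathcal W(X),\qquad J(X):=j(\mathcal S\mathcal W(X),X).$$
Both $F$ and $J$ are affine. The linear part $\mathcal K:=\mathcal P\mathcal S\mathcal R$ of $F$ is a loop gain operator in the sense of [5].

**Theorem 3** (Link-Wise LMIs). *Under Assumption 1, $G$ is MSS with $\|G\|_{H_2}<\gamma$ if and only if $\bar A$ is Schur and there are agent-sized $X_e\succ0$ such that*
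$$F_e(X)\prec X_e\quad(e\in\mathcal E),\qquad J(X)<\gamma^2. \tag{4}$$

*Proof.* Given (4), let $Q:=\mathcal S(\mathcal W(X)+\eta I)\succ0$. For small $\eta>0$ we have $\mathcal P(Q)\preceq X$ and $j(Q,X)<\gamma^2$. Since $Q-\bar A^TQ\bar A=\mathcal W(X)+\eta I$, monotonicity gives (3).

Conversely, given (3), let $X:=\mathcal P(Q)+\eta\mathbf I$. For small $\eta>0$ we have $\bar A^TQ\bar A+\mathcal W(X)\prec Q$ and $j(Q,X)<\gamma^2$. Hence $\bar A$ is Schur and $\mathcal S\mathcal W(X)\preceq Q$. Therefore $F(X)\preceq\mathcal P(Q)\prec X$ and $J(X)<\gamma^2$. ∎

### B. Mode-Dependent Lyapunov Matrices

Taking all $X_e$ equal yields modal conditions. Let $w_{ei}:=v_i^T\Sigma_ev_i$ and $\tau:=\max_e\tau_e$.

**Corollary 4** (Modal LMIs). *Let Assumption 1 hold with $p_e=p$. Then $G$ is MSS with $\|G\|_{H_2}<\gamma$ if there are $Q_i\succ0$ and $S\succ0$ such that, for all $i\in\mathcal I$ and $e\in\mathcal E$,*
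$$A(s_i)^TQ_iA(s_i)+C(s_i)^TC(s_i)+\lambda_i(A^{cT}SA^c+\tau C^{cT}C^c)\prec Q_i, \tag{5a}$$
$$\sum_{i\in\mathcal I}w_{ei}Q_i\prec S, \tag{5b}$$
$$\sum_{i\in\mathcal I}\operatorname{tr}\big(B(s_i)^TQ_iB(s_i)+D(s_i)^TD(s_i)\big)+2m\operatorname{tr}(B^{cT}SB^c+\tau D^{cT}D^c)<\gamma^2. \tag{5c}$$
*If the graph is edge-transitive and $\rho_e=\rho$ for all $e$, these conditions are also necessary.*

*Proof.* Set $X_e=S$ for all $e$. By (5a), $\bar A$ is Schur and $\mathcal S\mathcal W(X)\preceq\sum_{i\in\mathcal I}v_iv_i^T\otimes Q_i$. Then (5b) and (5c) imply (4).

For necessity, the solution set of (4) is convex and invariant under graph automorphisms. Averaging over them gives a solution with all $X_e=S$. Since $\tau_e=\tau$, we get $\mathcal S\mathcal W(X)=\sum_{i\in\mathcal I}v_iv_i^T\otimes Q_i$, where $Q_i\succeq0$ solves (5a) with equality. For these matrices, (5b) and (5c) coincide with (4). Adding $\eta\sum_t(A(s_i)^t)^TA(s_i)^t$ to $Q_i$, with small $\eta>0$, makes (5a) strict and $Q_i$ positive definite. ∎

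*Remark.* We have $\sum_iw_{ei}=\tau_e\le 2p(1-p)$ and $\sum_i\lambda_i=2m$. Thus every solution $Q_0$ of [1, Thms. 6, 7] gives a solution of (5), namely $Q_i=Q_0$ and $S=2p(1-p)Q_0+\eta I$.

In the edge-transitive case, the proof shows that one $Q_i$ per distinct eigenvalue suffices. The left side of (5b) is then independent of $e$, so $w_{ei}$ may be replaced by its average over the links. On a $d$-regular graph this average is
$$\bar w_i=p(1-p)\big(\rho\lambda_i+(1-\rho)d\big)/m. \tag{6}$$

It is tempting to omit the coupling (5b) and simply use a separate $Q_i$ in each LMI of [1]. For stability, the next result determines when this is allowed.

**Theorem 5** (Uncoupled Modal Test). *Let Assumption 1 hold with $p_e=p\in(0,1)$ and all $\rho_e>-1$. The following are equivalent:*

i) *For all $(A^d,A^c)$ of any order, the existence of $Q_i\succ0$ with $\Phi(\lambda_i,Q_i)\prec Q_i$ for all $i\in\mathcal I$ implies MSS.*

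ii) *The graph is complete.*

*Proof.* See Appendix A. ∎

### C. Solving the Lossless LMIs in Nearly Linear Time

On a general graph, each inequality in (4) involves all variables, so writing them down requires $m^2$ coefficient blocks. We now solve (4) without doing so. The cost depends on two margins. The first is a disc gain margin of the modal subsystems of the mean system.

**Assumption 2.** Numbers $0<\underline s<\bar s$, $\theta\in(0,1]$ and $\Gamma\ge3$ are given such that $[s_2,s_N]\subseteq[\underline s,\bar s]$ and
$$\|A(\zeta)^t\|\le\Gamma(1-1/\Gamma)^t\qquad(t\ge0) \tag{7}$$
for all $\zeta=s(1+\delta)$ with $s\in[\underline s,\bar s]$, $\delta\in\mathbb C$ and $|\delta|\le\theta$. If $\Pi=I$, (7) also holds at $\zeta=0$. Moreover, $\Gamma$ bounds $N$, $m$, $n$, $1/\theta$, $\bar s$, $1/\underline s$, $1/(\bar s-\underline s)$ and the norms of the eight agent matrices.

By compactness, suitable $\theta$ and $\Gamma$ exist as soon as $A(s)$ is Schur on $[\underline s,\bar s]$, and at $0$ if $\Pi=I$. The size parameter $\Gamma$ may be enlarged freely, and only its logarithm enters the cost.

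The second margin measures by how much the link covariances can be inflated. We say that $G$ has *variance margin* $\mu$ if some $Q$ satisfies
$$\bar A^TQ\bar A+(1+\mu)\mathcal R(\mathcal P(Q))+I\preceq Q,\qquad 0\preceq Q\preceq\Gamma I. \tag{8}$$
By (3), every MSS system satisfies (8) for small $\mu>0$ and large $\Gamma$.

We count operations on real numbers at unit cost, including elementary functions and drawing a standard normal variable. The symbol $\operatorname{poly}$ denotes a universal polynomial.

**Theorem 6** (Nearly Linear-Time Analysis). *Let Assumptions 1 and 2 hold and let $\varepsilon,\mu\in[1/\Gamma,1]$. There is a randomized algorithm that uses*
$$m\,\varepsilon^{-2}\mu^{-3}\operatorname{poly}(n,1/\theta,\log\Gamma)$$
*operations in expectation and either rejects or returns a pair $(X,\gamma)$. With probability at least $1-1/\Gamma$, both of the following hold:*

i) *A returned pair satisfies (4). In particular, $G$ is MSS and $\|G\|_{H_2}<\gamma$.*

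ii) *If $G$ has variance margin $\mu$, then a pair is returned and $\gamma^2\le(1+\varepsilon)\|G\|_{H_2}^2+1/\Gamma$.*

*Proof.* See Appendix C. ∎

Statement i) does not presuppose (8), or even MSS. The algorithm sums the Neumann series of $\mathcal K$, using upper estimates at every step. The following lemma supplies them. We write $\mathcal P_0(Q):=\operatorname{tr}(\bar B^TQ\bar B)$.

**Lemma 7** (Fast Evaluation of Gramian Blocks). *Let Assumptions 1 and 2 hold and let $\beta,\nu\in(0,1]$. Let $W=VV^T$ with $\|W\|\le1/\nu$, where $V=(\Pi\otimes I)V$ has $O(mn)$ columns and can be applied to a vector in $O(mn^2)$ operations. With an expected number of*
$$m\beta^{-2}\operatorname{poly}\big(n,1/\theta,\log(\Gamma/(\beta\nu))\big)$$
*operations, one can compute $\hat P_e\succ0$ such that, with probability at least $1-\nu$,*
$$\mathcal P_e\mathcal S(W)\preceq\hat P_e\preceq(1+\beta)\mathcal P_e\mathcal S(W)+\nu I\qquad\text{for all }e\in\mathcal E\cup\{0\}. \tag{9}$$

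*Proof.* See Appendix B. ∎

*Remark.* An exact nearly linear-time evaluation of the norm would count triangles in nearly linear time, for which we know no algorithm; compare [17]. Indeed, take $p=1$, $A(s)=D(s)=0$, $B(s)=s$ and $C(s)=1\pm s$. The two squared norms differ by $4\operatorname{tr}(L^0)^3=4\sum_i(d_i^3+3d_i^2)-24T$, where the $d_i$ are the degrees and $T$ is the number of triangles.

### D. Margins Independent of the Network Size

The test of [1] certifies networks of all sizes when one matrix works on a fixed range of eigenvalues. In that situation both margins are automatic.

**Corollary 8** (Uniform Margins). *Fix the agent matrices and $p$. Let $\mathcal J$ be either $(0,\bar\lambda]$ or $[\underline\lambda,\bar\lambda]$ with $0<\underline\lambda<\bar\lambda$. Suppose that one $Q_0\succ0$ satisfies $\Phi(\lambda,Q_0)\prec Q_0$ on $\mathcal J$, and at $\lambda=0$ if $\Pi=I$. Consider all networks satisfying Assumption 1 with $p_e=p$ and $\lambda_2,\lambda_N\in\mathcal J$.*

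*These networks satisfy Assumption 2 and (8) with fixed $\theta,\mu>0$ and $\Gamma=O(N^2)$. Hence Theorem 6 applies, with cost $O(N\varepsilon^{-2}\operatorname{poly}(\log(N/\varepsilon)))$.*

*Proof.* For some $c\in(0,1]$, the inequality
$$\Phi(\lambda,Q_0)\preceq(1-c\lambda/\bar\lambda)Q_0$$
holds at both end points of $\mathcal J$, by continuity if one of them is $0$. Since $\Phi$ is convex in $\lambda$, it holds on all of $\mathcal J$.

In the operator norm induced by $Q_0$, this gives $\|A(p\lambda)\|_{Q_0}\le1-c\lambda/(2\bar\lambda)$. Choose $\theta\in(0,1]$ with $\theta p\bar\lambda\|A^c\|_{Q_0}\le c/4$. Then
$$\|A(p\lambda(1+\delta))\|_{Q_0}\le1-c\lambda/(4\bar\lambda)\qquad(|\delta|\le\theta).$$
Connected graphs satisfy $\lambda_2\ge4/N^2$ [16]. Assumption 2 therefore holds with $\bar s=p\bar\lambda$, with $\underline s=p/N^2$ or $p\underline\lambda$, respectively, and with $\Gamma=O(N^2)$.

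Next, $\Phi(\bar\lambda,Q_0)\preceq Q_0$ shows that the last term of (2) is at most $(\lambda/\bar\lambda)Q_0$. Multiplying this term by $1+c/2$ leaves a slack of at least $c\lambda Q_0/(2\bar\lambda)$ in each mode $i\ge2$. The first mode has a fixed positive slack. Since $\mathcal P_e(I\otimes Q_0)\preceq2p(1-p)Q_0$, an $O(N^2)$ multiple of $I\otimes Q_0$ satisfies (8) with $\mu=c/2$.

Finally, $2m\le N\bar\lambda$, and we enlarge $\Gamma$ to at least $1/\varepsilon$. ∎

## V. Example: First Order Consensus

### A. Setting up the Problem

The example of [1] has $\Pi=\Pi_\perp$, $A^d=B^d=C^d=1$ and $A^c=-\kappa=-0.1$, with all other agent matrices zero. Let $p\in(0,1)$. The cycles and triangular lattices used there have degrees at most 6, so $\lambda_N\le12$. For $\lambda\in(0,12]$,
$$\Phi(\lambda,1)=1-p\kappa\lambda\big(2-p\kappa\lambda-2(1-p)\kappa\big)\le1-0.8\,p\kappa\lambda .$$
Corollary 8 thus applies to every connected graph with degrees at most 6. Since $\|G\|_{H_2}^2\ge1$, the additive term in Theorem 6 can be absorbed. The norm is obtained within a factor $1+\varepsilon$ in nearly linear time.

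### B. Comparison on Cycles

On cycles with $\rho_e=0$, the bounds are explicit. For $i\ge2$, let
$$h_i:=\frac1{1-(1-p\kappa\lambda_i)^2},\qquad\phi(\lambda):=\frac{2(1-p)\kappa}{2-p\kappa\lambda}.$$
By Corollary 4 and (6), the squared norm is $\sum_iQ_i$, where $Q_i=h_i(1+\kappa^2\lambda_iS)$ and $S=\frac{2p(1-p)}N\sum_iQ_i$. Hence
$$\|G\|_{H_2}^2=\frac{\sum_{i\ge2}h_i}{1-\frac1N\sum_{i\ge2}\phi(\lambda_i)}=\Theta(N^2), \tag{10}$$
a formula of the kind derived for tori in [8]. The best bound from [1, Thm. 7] is
$$(N-1)\max_{i\ge2}\frac{h_i}{1-\phi(\lambda_i)}=\Theta(N^3).$$
It overestimates the norm by a factor $\Theta(\sqrt N)$.

Using uncoupled $Q_i$ in that theorem would give
$$\sum_{i\ge2}\frac{h_i}{1-\phi(\lambda_i)}=\frac{\sum_{i\ge2}h_i}{1-\phi(0)}+O(N).$$
Since $\phi$ is strictly increasing, the average in (10) converges to a limit above $\phi(0)$. For large $N$, this supposed upper bound therefore lies *below* the true value. The uncoupled $H_2$-test thus fails even for first-order consensus.

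## VI. Conclusions and Future Work

On connected undirected graphs, the conservatism of the decomposed tests of [1] can be made arbitrarily small at nearly linear cost, given fixed gain and variance margins and polynomial conditioning. Mode-dependent Lyapunov matrices are admissible once they are coupled as in (5b), and in general not without such a coupling.

Theorem 6 is an asymptotic statement in exact arithmetic, and we make no claim about practical running times. It is not nearly linear when $\theta$ decays polynomially with $N$, as happens for double integrators with fixed relative feedback on poorly connected graphs. This case, directed graphs and temporally correlated loss are left for future work.

## Appendix A: Proof of Theorem 5

*ii) implies i).* On a complete graph $\lambda_2=\dots=\lambda_N$, so we may take $Q_i=Q_2$ for all $i\ge2$. If $1\in\mathcal I$, rescale $Q_1$ so that $Q_1\preceq Q_2$. Then $S=2p(1-p)Q_2+\eta I$ satisfies the stability version of (5) for small $\eta>0$.

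*i) implies ii).* Suppose that the graph is not complete. It then contains a link $e=\{i,j\}$ and a third vertex $k$ adjacent to exactly one of $i$ and $j$. The $k$th entry of $b_e$ is zero, while that of $\bar Lb_e$ is not. Thus $b_e$ has non-zero components in the eigenspaces of two distinct eigenvalues $s<s'$ of $\bar L$.

We construct an agent that alternately favours these two modes. Let $P$ be the cyclic shift $u_k\mapsto u_{k+1}$ of order $2\ell$, and set
$$A^d=aP,\qquad A^c=a\delta P\operatorname{diag}(I_\ell,-I_\ell).$$
Define
$$r_\pm(\lambda):=(1\pm\delta p\lambda)^2+2p(1-p)\lambda\delta^2,\qquad\chi:=(1+\delta s')(1-\delta s).$$
As $\delta\to0$, we have $r_+r_-=1+O(\delta^2)$ and $\chi^2=1+2\delta(s'-s)+O(\delta^2)$. We can therefore fix $\delta\in(0,1/s_N)$ and $a>0$, independently of $\ell$, such that
$$a^4\max_ir_+(\lambda_i)r_-(\lambda_i)<1<a^4\chi^2. \tag{11}$$

For $Q_i=\operatorname{diag}(q_1,\dots,q_{2\ell})$, the inequality $\Phi(\lambda_i,Q_i)\prec Q_i$ reads $a^2r_\pm(\lambda_i)q_{k+1}<q_k$. Here indices are cyclic, and the plus sign applies for $k\le\ell$. By (11), the product of the $2\ell$ coefficients is less than one, so positive solutions exist. The uncoupled test is passed for every $\ell$.

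The network maps a state $y\otimes u_k$ to $a\Pi(I\pm\delta L_\sigma)y\otimes u_{k+1}$. The second moment of $y$ is thus propagated by $a^2\mathcal T_\pm$, where
$$\mathcal T_\pm(Y):=(\Pi\pm\delta\bar L)Y(\Pi\pm\delta\bar L)+\delta^2\sum_{f\in\mathcal E}(b_f^TYb_f)\Sigma_f .$$
Every term is monotone, and $\Sigma_e\succeq c\,b_eb_e^T$ with $c=p(1-p)(1+\rho_e)/2>0$. Keep only the first term during $\ell-1$ steps, and only the term $f=e$ in the last step. This gives
$$\mathcal T_\pm^\ell(b_eb_e^T)\succeq c\,\delta^2\big(b_e^T(I\pm\delta\bar L)^{\ell-1}b_e\big)^2\,b_eb_e^T .$$
Since $I\pm\delta\bar L\succ0$, the quadratic form is at least the contribution of any one eigenspace. Use that of $s'$ for the plus sign and that of $s$ for the minus sign. Over one period,
$$a^{4\ell}\,\mathcal T_-^\ell\mathcal T_+^\ell(b_eb_e^T)\succeq c'(a^4\chi^2)^\ell\,b_eb_e^T,$$
with $c'>0$ independent of $\ell$. By (11), the factor exceeds one for large $\ell$. The second moment started from $b_e\otimes u_1$ then diverges, so i) fails. ∎

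## Appendix B: Proof of Lemma 7

We use three known facts.

- **(F1)** [18, Thm. 8.2] Let a function be analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $1+r$. Its interpolant at the points $\cos(a\pi/q)$, $a=0,\dots,q$, has error at most $4Mr^{-1}(1+r)^{-q}$ on $[-1,1]$. Testing against unit vectors extends this to matrix functions.
- **(F2)** [19, Cor. 5.35] Take $k$ independent centred Gaussian vectors in $\mathbb R^n$ with covariance $\Sigma$. Let $u\ge0$ and $\beta':=(\sqrt n+u)/\sqrt k\le1$. With probability at least $1-2e^{-u^2/2}$, their empirical second moment lies between $(1-\beta')^2\Sigma$ and $(1+\beta')^2\Sigma$.
- **(F3)** [10] A positive definite, symmetric, diagonally dominant system with $k$ non-zero entries can be solved to relative error $\eta$ in the energy norm in expected time $k\operatorname{poly}(\log k)\log(1/\eta)$.

In (F3), checking the residual and repeating if necessary guarantees the accuracy. Let $\Delta:=\Gamma/(\beta\nu)$. In this proof, $\operatorname{poly}$ stands for $\operatorname{poly}(n,1/\theta,\log\Delta)$, which is at most $\Delta^{O(1)}$. All implied constants are absolute. Two tolerances $\nu_1,\nu_2=\Delta^{-O(1)}$ are fixed in Step 5.

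*Step 1: Interpolation in $\log s$.* Parametrize $[\underline s,\bar s]$ by $s=e^{c+hx}$ with $x\in[-1,1]$. Then $\Gamma^{-2}/4\le h\le\log\Gamma$. Set $r:=\theta/(2\log\Gamma)$.

Every point inside the ellipse of (F1) is within distance $r$ of $[-1,1]$. Also $hr\le\theta/2$, and $|e^\omega-1|\le\theta$ for $|\omega|\le\theta/2$. Hence (7) bounds the entire function $x\mapsto A(e^{c+hx})^t$ on that ellipse.

Let $\ell_a$ be the Lagrange polynomials of the nodes in (F1), and define
$$\zeta_a:=e^{c+h\cos(a\pi/q)},\qquad U:=\sum_{i\ge2}\frac{\log s_i-c}{h}\,v_iv_i^T,\qquad\Psi_a:=\ell_a(U)\Pi_\perp .$$
If $\Pi=I$, add the node $\zeta_{q+1}:=0$ with $\Psi_{q+1}:=I-\Pi_\perp$. Applying (F1) in each eigenspace, a degree $q=\operatorname{poly}$ achieves
$$\Big\|\bar A^t(\Pi\otimes I)-\sum_a\Psi_a\otimes A(\zeta_a)^t\Big\|\le\nu_1(1-1/\Gamma)^t\qquad\text{for all }t\ge0. \tag{12}$$

*Step 2: Compression of the time axis.* Stack the entries of all $A(\zeta_a)^t$ into $f_t\in\mathbb R^R$, where $R\le(q+2)n^2$. The sum in (12) equals $H(f_t)$ for a linear map $H$ that does not depend on $t$.

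The vectors $f_t$ obey a Schur stable linear recursion. Thus $\sum_tf_tf_t^T$ solves a Lyapunov equation of order $R$. In $\operatorname{poly}$ operations, we solve it and factor the solution as $\sum_{k=1}^R\hat f_k\hat f_k^T$. By (7), $\|\hat f_k\|^2\le R\Gamma^3$.

Since $H(f)^TWH(f)$ is linear in $ff^T$,
$$\tilde Q:=\sum_{k=1}^RH(\hat f_k)^TWH(\hat f_k)=\sum_{t\ge0}H(f_t)^TWH(f_t).$$
Using $W=(\Pi\otimes I)W(\Pi\otimes I)$ together with (7) and (12), we obtain
$$\|\tilde Q-\mathcal S(W)\|\le3\Gamma^2\nu_1\|W\|. \tag{13}$$

*Step 3: Sampling.* For independent standard normal vectors $\omega_k$, the vector
$$y:=\sum_{k=1}^RH(\hat f_k)^TV\omega_k$$
is Gaussian with covariance $\tilde Q$.

Each $\mathcal P_e$, including $\mathcal P_0$, is a sum of maps $Q\mapsto T^TQT$, where $T$ is some $g_{er}\otimes I$ or a column of $\bar B$. There are at most $2m+Nn$ such matrices. Each has at most $n$ columns and norm $\Delta^{O(1)}$, and all products $T^Ty$ together cost $O(mn^2)$ operations.

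Let $\hat Q$ be the empirical second moment of $O(\beta^{-2}(n+\log\Delta))$ independent samples of $y$. This matrix is never formed. Apply (F2) to each $T^Ty$ and take a union bound. With probability at least $1-\nu/2$,
$$(1-\beta/3)\mathcal P_e(\tilde Q)\preceq\mathcal P_e(\hat Q)\preceq(1+\beta/3)\mathcal P_e(\tilde Q)\qquad\text{for all }e\in\mathcal E\cup\{0\}. \tag{14}$$

*Step 4: Computing a sample.* For every integer $l\ge1$, telescoping gives
$$\log(s+2^{-l})=\log(s+2^l)+\sum_{j=1-l}^{l}\log\Big(1-\frac12\,\frac{2^j}{s+2^j}\Big).$$
Truncating the power series of the logarithms in the sum yields, for $s\in[1/\Gamma,\Gamma]$,
$$\Big|\log s-l\log2+\sum_{j=1-l}^{l}\sum_{k=1}^{l}\frac1{k2^k}\Big(\frac{2^j}{s+2^j}\Big)^k\Big|\le2^{1-l}(\Gamma+l).$$
After projection by $\Pi_\perp$, a product $Ux$ is thus approximated by $2l^2$ applications of the contractions $2^j(\bar L+2^jI)^{-1}$. The matrices $\bar L+2^jI$ are diagonally dominant, with $O(m)$ non-zero entries and condition number at most $1+2^l\Gamma$.

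Take $l=O(\log(\Gamma/\nu_3))$ and use (F3). This computes $Ux$ with error at most $\nu_3\|x\|$ in $m\operatorname{poly}(\log(\Gamma/\nu_3))$ expected operations.

The interpolation nodes are at least $2/q^2$ apart, so the absolute values of the coefficients of $\ell_a$ sum to at most $q^{2q}$. Since $\|U\|\le1$, forming successive powers gives $\Psi_ax$ with error at most $2q^{2q+1}\nu_3\|x\|$, provided $q\nu_3\le1$. A choice with $\log(1/\nu_3)=\operatorname{poly}$ therefore produces, in $m\cdot\operatorname{poly}$ expected operations, a vector $\tilde y$ with
$$\|\tilde y-y\|\le\nu_2\sum_k\|V\omega_k\|. \tag{15}$$

*Step 5: Collecting the errors.* Using (13), fix $\nu_1$ so that $\|\mathcal P_e(\tilde Q)-\mathcal P_e\mathcal S(W)\|\le\nu/10$ for all $e$.

Both $\mathbb E\|V\omega_k\|^2=\operatorname{tr}W$ and $\mathbb E\|y\|^2=\operatorname{tr}\tilde Q$ are $\Delta^{O(1)}$. By Markov's inequality, with probability at least $1-\nu/2$, all sampled vectors $V\omega_k$ and $y$ have norm $\Delta^{O(1)}$, with an exponent independent of $\nu_2$.

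Let $\tilde P_e\succeq0$ be computed like $\mathcal P_e(\hat Q)$, but from the vectors $\tilde y$. Using (15), fix $\nu_2$ so that $\|\tilde P_e-\mathcal P_e(\hat Q)\|\le\nu/10$ on this event. Together with (14), with probability at least $1-\nu$,
$$(1-\beta/3)\mathcal P_e\mathcal S(W)-\tfrac\nu4I\preceq\tilde P_e\preceq(1+\beta/3)\mathcal P_e\mathcal S(W)+\tfrac\nu4I .$$
Hence $\hat P_e:=(\tilde P_e+\frac\nu4I)/(1-\beta/3)$ satisfies (9). ∎

## Appendix C: Proof of Theorem 6

*A priori bounds.* Assumption 2 gives $\|\mathcal S(W)\|\le\Gamma^3\|W\|$ and $\|\mathcal R(\mathbf I)\|\le\Gamma^3$. There is therefore a fixed power $\Lambda\ge2\Gamma^4$ of $\Gamma$ that bounds $\|\mathcal W(0)\|$, all $\|F_e(0)\|$, and $J(\mathbf I)-J(0)$.

Suppose for the moment that (8) holds, and let $Y:=\mathcal P(Q)+\mathbf I/(2\Gamma^3)$. Then
$$(1+\mu)\mathcal R(Y)\preceq Q-\bar A^TQ\bar A .$$
Applying $\mathcal P\mathcal S$ gives $(1+\mu)\mathcal KY\preceq\mathcal P(Q)\preceq Y$. Since $\mathbf I/(2\Gamma^3)\preceq Y\preceq\Gamma\mathbf I$, we conclude that (8) implies
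$$\mathcal K^k\mathbf I\preceq\Lambda(1+\mu)^{-k}\,\mathbf I\qquad(k\ge0). \tag{16}$$

*The algorithm.* Set $\eta:=1/(11\Lambda^4)$, and let $K$ be the least integer with $4\Lambda^2(1+\mu)^{-K}\le\eta/4$. Set
$$\beta:=\frac{\varepsilon}{2(K+1)},\qquad\nu:=\frac{\eta}{8K^2\Lambda}.$$
Then $(1+\beta)^{K+1}\le1+\varepsilon\le2$. To *estimate* $W$ means to call Lemma 7 with these parameters and fresh random numbers.

1. Estimate $\mathcal W(0)$ and let $Z^0_e:=\hat P_e+\eta I$.
2. For $k=0,\dots,K-1$, reject unless $Z^k\preceq5\Lambda^2\mathbf I$. Otherwise, estimate $\mathcal R(Z^k)$ and let $Z^{k+1}_e:=\hat P_e$.
3. Reject unless $Z^K\prec\eta\mathbf I$.
4. Let $X:=\sum_{k<K}Z^k$ and estimate $\mathcal W(X)$. Evaluate $J(X)$ with $\hat P_0+\nu$ in place of the term $\mathcal P_0\mathcal S\mathcal W(X)$. Call the result $\gamma^2$ and return $(X,\gamma)$.

Each estimated matrix has norm at most $\Lambda+5K\Lambda^3\le1/\nu$. Its factor $V$ consists of $\bar C^T$, where present, and of blocks $b_e\otimes V_e$ with agent-sized Cholesky factors $V_e$. Thus Lemma 7 applies. The other terms of $J(X)$ cost $O(mn^3)$ operations.

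There are at most $K+2=O(\mu^{-1}\log\Gamma)$ calls, which gives the stated cost. All of them satisfy (9) with probability at least $1-(K+2)\nu\ge1-1/\Gamma$. We work on this event.

*Proof of i).* The matrix $\bar A$ is Schur by Assumption 2, and $X\succ0$. The lower bounds in (9) give $J(X)<\gamma^2$ and
$$F(X)=F(0)+\sum_{k<K}\mathcal KZ^k\preceq Z^0-\eta\mathbf I+\sum_{k=1}^KZ^k=X+Z^K-\eta\mathbf I\prec X .$$
Thus (4) holds, and Theorem 3 applies.

*Proof of ii).* By induction, the upper bounds in (9) give
$$Z^k\preceq(1+\beta)^{k+1}\Big(\mathcal K^k\big(F(0)+2\eta\mathbf I\big)+\nu\sum_{l<k}\mathcal K^l\mathbf I\Big). \tag{17}$$
With (16), this yields $Z^k\preceq\big(4\Lambda^2(1+\mu)^{-k}+\eta/4\big)\mathbf I$ for all $k\le K$. Hence the algorithm does not reject.

Let $X^\star:=\sum_{k\ge0}\mathcal K^kF(0)$, which converges by (16). Summing (17) and using $1/\mu\le\Lambda$ gives
$$X\preceq(1+\beta)^K\big(X^\star+5\Lambda^2\eta\,\mathbf I\big).$$

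For every $\gamma'>\|G\|_{H_2}$, Theorem 3 provides $X'\succ0$ with $F(X')\preceq X'$ and $J(X')<\gamma'^2$. Iterating the first inequality shows $X^\star\preceq X'$. Therefore $J(X^\star)\le\|G\|_{H_2}^2$.

Finally, $J$ is affine and monotone with $J(0)\ge0$, so
$$\gamma^2\le(1+\beta)J(X)+2\nu\le(1+\varepsilon)\big(\|G\|_{H_2}^2+5\Lambda^3\eta\big)+\eta\le(1+\varepsilon)\|G\|_{H_2}^2+\frac1\Gamma .\qquad∎$$
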